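\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ua}{\underline{\alpha}}

\title{Critical Steplength and Convergence of the Iterates for a Line--Search--Based Stochastic Forward--Backward Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the initial steplength of FB--LISA, a stochastic forward--backward method with a mini--batch line--search, can be. Its limit points are known to be almost surely stationary if the gradient variance along the iterates is summable and the initial steplength is at most $1/(2L)$, a range in which backtracking never occurs. With no further assumption, we extend this range to $(2+o(1))\sqrt{m/\log m}\,/L$, where $m$ is the mini--batch size corrected for sampling without replacement. A planar counterexample shows that this is optimal, including the constant $2$, unless the mini--batch is almost full. We also prove convergence of the whole sequence. For nonconvex \L{}ojasiewicz objectives it holds in the same asymptotic range, under a faster decay of the variance. For convex components it holds for every initial steplength, and the variance only has to vanish.
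\end{abstract}

\noindent\textsc{Keywords}: Forward--backward methods, Line--search, Nonconvex optimization, Stochastic algorithms.

\section{Introduction}
Mini--batch gradient methods can minimize sums with very many terms, and they are now used in tomographic reconstruction as well as in machine learning. Their performance depends on the steplength, which is often selected by backtracking on the current mini--batch (see, e.g., \cite{Vaswani,ProxLISA,DeepLISA}). Bubba, Morotti, Porta, Ruggiero and Trombini \cite{FBLISA} recently proposed a forward--backward method of this kind, FB--LISA, for 3D computed tomography (CT). They proved that its limit points are almost surely stationary if the gradient variance along the iterates is summable and the steplengths do not exceed $1/(2L)$, where $L$ is a Lipschitz constant of the component gradients. Under this bound the first trial is always accepted, so the line--search is inactive. They left the convergence of the whole sequence for future work.

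Other analyses do not close this gap. Under growth conditions on the noise, the nonconvex guarantees for the Armijo rule in \cite{Vaswani,Zhang} bound the initial steplength by a constant multiple of $1/L$, whatever the mini--batch size. Wang, Shanbhag and Xie \cite{SLAM} allow any initial steplength, but bound the variance at every point of the domain. For mini--batches of a fixed size below the full one, such a bound tends to zero only if all component gradients coincide there. Convergence of the iterates for nonconvex composite problems is proved in \cite{Qiu} for vanishing steplengths, and in \cite{Atenas} for a line--search on nested samples whose size tends to infinity.

In this work, we keep the algorithm and the variance hypothesis of \cite{FBLISA} and find the critical initial steplength. It is finite unless the mini--batch is full, and it grows without bound with the mini--batch size. We determine it up to a constant factor for all sizes, and asymptotically exactly for large mini--batches that are not almost full. We then prove convergence of the whole sequence, although the steps we allow can increase the objective even when the stochastic gradient is exact.

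Section~\ref{sec:method} recalls the method and states the results. Section~\ref{sec:num} evaluates the new bounds for some problem sizes, and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{sec:app}.

\section{Method}\label{sec:method}
We first fix the setting and then state three theorems.

\subsection{Problem and notation}
The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x)\equiv f(x)+\cR(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,
\end{equation}
where the $f_i:\R^d\to\R$ are differentiable and $\cR:\R^d\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. In the CT model of \cite{FBLISA}, each $f_i$ is the least--squares misfit of one view, and $\cR$ is an $\ell_1$ penalty plus the nonnegativity constraint. A point $x$ is stationary if $0\in\partial F(x)=\nabla f(x)+\partial\cR(x)$. For $S\subset\{1,\dots,N\}$, let $f_S=|S|^{-1}\sum_{i\in S}f_i$ and $F_S=f_S+\cR$.

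Fix $x^{(0)}\in\dom\cR$, $\alpha_0>0$ and $\beta\in(0,1)$. At $x=x^{(k)}$, FB--LISA draws a mini--batch $S=\cN_k$ and tries $a=\alpha_0,\beta\alpha_0,\beta^2\alpha_0,\dots$ until $x^+=\prox_{a\cR}(x-a\nabla f_S(x))$ satisfies
\begin{equation}\label{eq:test}
f_S(x^+)\le f_S(x)+\langle\nabla f_S(x),x^+-x\rangle+\frac1{2a}\|x^+-x\|^2 .
\end{equation}
It then sets $x^{(k+1)}=x^+$. Thus $\alpha_0$ plays the role of $\alpha_{max}$ in \cite{FBLISA}. The $\cN_k$ are independent and uniform among the subsets of prescribed sizes. The size rule of \cite[Algorithm 1]{FBLISA} reaches its cap after finitely many iterations, and all we use is that $|\cN_k|=n\le N$ for $k\ge k_0$. We set
\[
m=\frac{nN}{N-n+1},\qquad e^{(k)}=\nabla f(x^{(k)})-\nabla f_{\cN_k}(x^{(k)}),
\]
and write $\E_k$ for the expectation conditional on the past.

When the $\nabla f_i$ are $L$--Lipschitz, let $\ua$ be the first trial steplength not exceeding $1/L$. It always passes \eqref{eq:test}, by the descent lemma. We define
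\[
\gamma=\alpha_0L,\qquad \Lambda_K=\log\frac{K\gamma}{\beta(1-\beta)},\qquad
G(x)=\frac{x-\prox_{\ua\cR}(x-\ua\nabla f(x))}{\ua}.
\]
The map $G$ is continuous and vanishes exactly at the stationary points. Our variance hypothesis is that, for some numbers $\varepsilon_k>0$ and $\rho\ge0$,
\begin{equation}\label{eq:var}
\E_k\|e^{(k)}\|^2\le\varepsilon_k+\frac\rho m\|G(x^{(k)})\|^2\quad\text{a.s.},\qquad k\ge k_0 .
\end{equation}
The hypothesis of \cite{FBLISA} is the case $\rho=0$.

\subsection{FB--LISA with large initial steplengths}

\begin{theorem}\label{thm:main}
Let each $\nabla f_i$ be $L$--Lipschitz, let $F\ge F_{inf}>-\infty$, and let \eqref{eq:var} hold. Assume one of the following conditions:
\begin{itemize}
\item[(a)] $\rho=0$ and $\gamma<1+N/(N-n)$, which is no restriction if $n=N$;
\item[(b)] $\rho=0$ and $\gamma^2\Lambda_8\le 2m$;
\item[(c)] $\gamma\ge1$ and $\gamma^2\max\big\{8\Lambda_8,\ \frac{16(1+\rho)}{\beta(1-\beta)}\big\}\le m$.
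\end{itemize}
Then there is $C$, depending only on $\alpha_0$, $L$, $\beta$ and $n/N$, such that for all $l\ge k_0$
\begin{equation}\label{eq:rate}
\sum_{k=k_0}^{l}\E\|G(x^{(k)})\|^2\le C\Big(\E F(x^{(k_0)})-F_{inf}+\sum_{k=k_0}^{l+1}\varepsilon_k\Big).
\end{equation}
If $\sum_k\varepsilon_k<\infty$, then almost surely $F(x^{(k)})$ converges, $\sum_{k\ge1}\dist(0,\partial F(x^{(k)}))^2<\infty$, and every limit point of $\{x^{(k)}\}$ is stationary.
\end{theorem}

Theorem 1 of \cite{FBLISA} is the last assertion for $\rho=0$ and $\gamma\le1/2$. Condition (a) covers all $\gamma\le2$, while (b) allows $\gamma$ to grow with $m$.

These two conditions are essentially necessary. Fix $\beta$, and let $\Gamma(N,n)$ be the supremum of the $\gamma$ allowed by (a) or (b). Let $\gamma^*(N,n)$ be the supremum of the numbers $\bar\gamma$ such that the last assertion of Theorem~\ref{thm:main}, with $\rho=0$, holds for all problems when (a)--(c) are replaced by $\gamma\le\bar\gamma$.

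\begin{theorem}\label{thm:sharp}
There is $C_\beta$, depending only on $\beta$, such that $\Gamma(N,n)\le\gamma^*(N,n)\le C_\beta\Gamma(N,n)$ for all $1\le n<N$. If $n\to\infty$ and $(N-n)/\log N\to\infty$, then
\[
\gamma^*(N,n)\sim\Gamma(N,n)\sim2\sqrt{\frac m{\log m}} .
\]
The upper bounds come from problems with $d=2$, $\cR=0$ and bounded $f_i$, in which $e^{(k)}=0$ for all $k$ and a nonstationary point is almost surely visited infinitely often.
\end{theorem}

Informally, a mini--batch can have the correct gradient and still misjudge the curvature. It then accepts a long uphill step, with probability about $\exp(-2m/\gamma^2)$. Such a step loses about $\gamma$ times what a short step gains, and the threshold is where the two effects balance.

Suppose that $\cR=0$ and that the strong growth condition $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\rho\|\nabla f\|^2$ holds on $\R^d$. Then \eqref{eq:var} holds for any $\varepsilon_k$, and \eqref{eq:test} is the Armijo test with constant $1/2$. For fixed $\rho$, condition (c) raises the admissible steplength from order $1/L$, as in \cite{Vaswani,Zhang}, to order $\sqrt{m/\log m}/L$. The proof of Theorem~\ref{thm:sharp} shows that this order is also optimal, in the same asymptotic regime, once $\rho$ exceeds a constant depending on $\beta$.

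\subsection{Convergence of the whole sequence}
We say that $F$ has \L{}ojasiewicz exponent $\theta\in[1/2,1)$ at a stationary point $\bar x$ if, for some $C,\delta>0$,
\begin{equation}\label{eq:loj}
|F(x)-F(\bar x)|^\theta\le C\dist(0,\partial F(x))\quad\text{whenever }\|x-\bar x\|<\delta,\ |F(x)-F(\bar x)|<\delta .
\end{equation}
For large classes of analytic and semialgebraic examples, see \cite{BDL}.

\begin{theorem}\label{thm:whole}
Let \eqref{eq:var} hold with $\rho=0$.
\begin{itemize}
\item[(i)] Let each $\nabla f_i$ be $L$--Lipschitz, let $F$ be bounded below, and let $\theta\in[1/2,1)$. Assume that $\sum_k(\sum_{i\ge k}\varepsilon_i)^\theta<\infty$ and that either (a) holds or $\gamma^2\Lambda_{16/(1-\theta)}\le2m$. Then, almost surely, if $\{x^{(k)}\}$ has a limit point at which $F$ has \L{}ojasiewicz exponent $\theta$, it converges to that point and $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$.
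\item[(ii)] Let the $f_i$ be convex and differentiable, with gradients that need not be Lipschitz. Assume that the set of minimizers of $F$ is nonempty and bounded, and that $\varepsilon_k\to0$. Then, for any $\alpha_0>0$, every realization of $\{x^{(k)}\}$ converges to a minimizer of $F$.
\end{itemize}
\end{theorem}

For fixed $\theta$, part (i) again allows $\gamma=(2+o(1))\sqrt{m/\log m}$. Its condition on $\varepsilon_k$ holds if $\varepsilon_k=O(k^{-p})$ with $p>1+1/\theta$, and so for the geometric sequence used in \cite{FBLISA}. The CT model meets the assumptions on the objective in part (ii). The proof of (ii) also shows how strong the variance hypothesis is when $n<N$: it forces all $\nabla f_i$ to agree at the limit. If the variance does not vanish, \eqref{eq:rate} still bounds the mean squared residual in terms of the mean of the $\varepsilon_k$.

\section{Numerical values}\label{sec:num}
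Table~\ref{tab} evaluates conditions (a) and (b); we report no reconstruction experiments. The first row uses the number of views and the largest mini--batch in Case 3 of \cite{FBLISA}. The next two rows use the $720$ views of the complete scan considered there.

\begin{table}[ht]
\centering
\caption{Supremum of the admissible $\alpha_0L$ for $\beta=1/2$, truncated to one decimal.}\label{tab}
\begin{tabular}{rrccc}
\toprule
$N$&$n$&\cite[Theorem 1]{FBLISA}&Condition (a)&Condition (b)\\
\midrule
72&13&0.5&2.2&2.6\\
720&180&0.5&2.3&9.1\\
720&360&0.5&3.0&15.2\\
$10^6$&$10^4$&0.5&2.0&52.1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
We have found the critical initial steplength of FB--LISA under its original variance hypothesis, and we have proved convergence of its iterates with an active line--search.

We have not determined the exact constant when $n$ is bounded or $N-n=O(\log N)$. We also do not know whether summability of $\{\varepsilon_k\}$ suffices in Theorem~\ref{thm:whole}(i), or whether \L{}ojasiewicz objectives tolerate larger steplengths than general ones.

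\appendix
\section{Convergence results}\label{sec:app}
We first analyze a single iteration, and then prove the three theorems. We use two known facts.
\begin{itemize}
\item[(F1)] For $x,g\in\R^d$, the function $a\mapsto\|\prox_{a\cR}(x-ag)-x\|$ is nondecreasing on $(0,\infty)$, and its quotient by $a$ is nonincreasing \cite[Theorem 10.9]{Beck}.
\item[(F2)] Let $\zeta$ be the mean of $N$ numbers in $[-1,1]$ minus their mean over a uniform subset of size $n$. Then $\PP(\zeta\ge t)\le\exp(-mt^2/2)$ for $t>0$ \cite[Corollary 1.1]{Serfling}. By integration, $\E(\zeta-t)_+\le\exp(-mt^2/2)/(mt)$.
\end{itemize}
Let $V(z)$ be the mean of $\|\nabla f(z)-\nabla f_S(z)\|^2$ over all $S$ of size $n$. Each $x^{(k)}$ takes finitely many values, each with positive probability. For $\rho=0$, hypothesis \eqref{eq:var} therefore says that
\begin{equation}\label{eq:reach}
V(z)\le\varepsilon_k\quad\text{for every possible value $z$ of $x^{(k)}$, }k\ge k_0 .
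\end{equation}

\subsection{A single iteration}
Let the $\nabla f_i$ be $L$--Lipschitz. Fix $k\ge k_0$ and a possible value $x$ of $x^{(k)}$. Write $S=\cN_k$, $x^+=x^{(k+1)}$, $G=G(x)$, $h=f-f_S$ and $e=\nabla h(x)$. The trial steplengths are $a_j=\beta^j\alpha_0$, $0\le j\le J$, with $a_J=\ua$. Let $\cA_j$ be the set of mini--batches for which the line--search stops at $a_j$.

As in \cite[Lemma 3]{SLAM}, we compare $x^+$ with the exact trial points $y_j=\prox_{a_j\cR}(x-a_j\nabla f(x))$, which do not depend on $S$. Put
\begin{gather*}
d_j=y_j-x,\qquad q_j=\nabla h(y_j)-e,\qquad B_j=h(y_j)-h(x)-\langle e,d_j\rangle,\\
D_j=-\min_y\Big\{\langle\nabla f(x),y-x\rangle+\cR(y)-\cR(x)+\frac{\|y-x\|^2}{2a_j}\Big\}.
\end{gather*}
The minimum is attained at $y_j$. Strong convexity gives $D_j\ge\|d_j\|^2/(2a_j)$, and $a_j\ge a_J$ gives $D_j\ge D_J$. Together with (F1), this yields
\begin{equation}\label{eq:D}
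\ua\|G\|\le\|d_j\|\le a_j\|G\|,\qquad D_j\ge\max\Big\{\frac{\|d_j\|^2}{2a_j},\ \frac{\ua}2\|G\|^2\Big\}.
\end{equation}
On $\cA_j$ we have $\|x^+-y_j\|\le a_j\|e\|$ and $\nabla f(x^+)-\nabla f_S(x)-(x^+-x)/a_j\in\partial F(x^+)$. Hence
\begin{equation}\label{eq:sub}
\|x^+-x\|\le a_j(\|G\|+\|e\|),\qquad \dist(0,\partial F(x^+))\le(2+\gamma)(\|G\|+\|e\|).
\end{equation}
If $\gamma\ge1$, then $\ua>\beta/L$, and so
\begin{equation}\label{eq:Theta}
\Theta:=\gamma\sum_ja_j\le\frac{\gamma^2\ua}{\beta(1-\beta)},\qquad \sum_jL\|d_j\|^2\le\Theta\|G\|^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
On $\cA_j$,
\[
F(x^+)-F(x)\le-D_j+B_j+a_j\|e\|\|q_j\|+(1+\gamma)a_j\|e\|^2 .
\]
\end{lemma}
\begin{proof}
The point $x^+$ minimizes the sum of $\cR$ and the quadratic model in \eqref{eq:test}. Comparing it with $y_j$ gives $F_S(x^+)-F_S(x)\le-D_j-\langle e,d_j\rangle$. Since $\nabla h$ is $2L$--Lipschitz,
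\[
h(x^+)-h(y_j)\le(\|e\|+\|q_j\|)\,a_j\|e\|+La_j^2\|e\|^2 .
\]
Add these two inequalities to $h(y_j)-h(x)=B_j+\langle e,d_j\rangle$, and use $F=F_S+h$.
\end{proof}

\begin{lemma}\label{lem:step}
Let \eqref{eq:var} hold with $\rho=0$, and let $K\ge8$. Assume (a) or $\gamma^2\Lambda_K\le2m$. There are $c,C>0$, depending only on $\alpha_0,L,\beta,K,n/N$, and nonnegative functions $Z_k,W_k$ of $(x,S)$ such that
\begin{gather*}
F(x^+)\le F(x)-c\|G\|^2+Z_k+W_k,\\
\E_kZ_k\le\frac{32}{5K}\,c\|G\|^2,\qquad \E_kW_k\le C(\varepsilon_k+\varepsilon_{k+1}).
\end{gather*}
\end{lemma}
\begin{proof}
Assume (a) first. With $\nu=n/N$, it reads $\kappa:=2-\nu-(1-\nu)\gamma>0$. Let $\delta=x^+-x$ and $S\in\cA_j$. Applying \eqref{eq:test} to the terms in $S$ and the descent lemma to the others, we get
\[
f(x^+)-f(x)\le\langle\nabla f(x),\delta\rangle+\frac{\nu+(1-\nu)\gamma}{2a_j}\|\delta\|^2 .
\]
The optimality condition for $x^+$ gives $\cR(x^+)-\cR(x)\le-\langle\nabla f_S(x),\delta\rangle-\|\delta\|^2/a_j$. Thus
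\[
F(x^+)-F(x)\le\langle e,\delta\rangle-\frac\kappa{2a_j}\|\delta\|^2\le-\frac\kappa{4\alpha_0}\|\delta\|^2+\frac{\alpha_0}\kappa\|e\|^2 .
\]
Since $\|\delta\|^2\ge\ua^2\|G\|^2/2-\alpha_0^2\|e\|^2$, the claim follows with $Z_k=0$.

If (a) fails, then $\gamma>2$ and $\Lambda_K>\log64>4$. Put
\[
\eta=\frac1{2\Lambda_K}\le\frac18,\qquad t=\frac{2(1-\eta)}\gamma,\qquad c=\frac{\eta\ua}4 .
\]
For $\varphi(s)=f_i(x+sd_j)$, the error of the trapezoidal rule satisfies
\[
\Big|\varphi(1)-\varphi(0)-\frac{\varphi'(0)+\varphi'(1)}2\Big|=\Big|\int_0^1\big(\tfrac12-s\big)\varphi''(s)\,ds\Big|\le\frac L4\|d_j\|^2 .
\]
Consequently $B_j=\frac L4\|d_j\|^2\zeta_j+\frac12\langle q_j,d_j\rangle$, with $\zeta_j$ as in (F2). By \eqref{eq:D} and Young's inequality,
\[
D_j\ge\Big(1-\frac\eta2\Big)\frac{\|d_j\|^2}{2a_j}+c\|G\|^2,\qquad
\frac12\langle q_j,d_j\rangle\le\frac{\eta\|d_j\|^2}{4a_j}+\frac{a_j\|q_j\|^2}{4\eta}.
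\]
As $(1-\eta)/(2a_j)\ge Lt/4$, Lemma~\ref{lem:basic} gives the asserted bound on $F(x^+)$ with
\[
Z_k=\sum_j\frac L4\|d_j\|^2(\zeta_j-t)_+,\qquad
W_k=\sum_j\mathbf 1_{\cA_j}a_j\Big(\frac{\|q_j\|^2}{4\eta}+\|e\|\|q_j\|+(1+\gamma)\|e\|^2\Big).
\]
The assumption $\gamma^2\Lambda_K\le2m$ implies $mt^2/2\ge(1-2\eta)\Lambda_K=\Lambda_K-1$ and $1/(mt)\le2\eta/((1-\eta)\gamma)$. By (F2) and \eqref{eq:Theta},
\[
\E_kZ_k\le\frac{\gamma^2\ua\|G\|^2}{4\beta(1-\beta)}\cdot\frac{2\eta}{(1-\eta)\gamma}\cdot\frac{\exp(1)\beta(1-\beta)}{K\gamma}
=\frac{2\exp(1)}{(1-\eta)K}\,c\|G\|^2\le\frac{32}{5K}\,c\|G\|^2 .
\]

It remains to bound $q_j$, although no hypothesis is made at $y_j$. If $\cA_j\neq\emptyset$, choose the mini--batch in $\cA_j$ with the smallest $\|e\|$, and let $z_j$ be the iterate it produces. This point does not depend on $S$. It is a possible value of $x^{(k+1)}$, so $V(z_j)\le\varepsilon_{k+1}$ by \eqref{eq:reach}. For every $S\in\cA_j$, minimality gives $\|z_j-y_j\|\le a_j\|e\|$, and hence $\|q_j\|\le(1+2\gamma)\|e\|+\|\nabla h(z_j)\|$. Therefore
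\[
\E_k\big[\mathbf 1_{\cA_j}\|q_j\|^2\big]\le2(1+2\gamma)^2\varepsilon_k+2\varepsilon_{k+1},
\]
which proves the bound on $\E_kW_k$.
\end{proof}

\subsection{Stationarity}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that, for suitable $c',C>0$,
\begin{equation}\label{eq:drift}
\E_kF(x^+)\le F(x)-c'\|G\|^2+C(\varepsilon_k+\varepsilon_{k+1}).
\end{equation}
Under (a) or (b), this is Lemma~\ref{lem:step} with $K=8$.

Assume (c). The two--sided descent lemma gives $B_j=\frac L2\|d_j\|^2\zeta_j'$, with $\zeta_j'$ as in (F2). Averaging the two lower bounds on $D_j$ in \eqref{eq:D}, we obtain
\[
-D_j+B_j\le-\frac\ua4\|G\|^2+\frac L2\|d_j\|^2\Big(\zeta_j'-\frac1{2\gamma}\Big)_+ .
\]
By (F2) and (c), the positive part has mean at most $(2\gamma/m)\exp(-\Lambda_8)\le1/(16m)$. The variance formula for sampling without replacement, with $(N-n)/(n(N-1))\le1/m$, gives $\E_k\|q_j\|^2\le L^2\|d_j\|^2/m\le\gamma^2\|G\|^2/m$. We insert these bounds in Lemma~\ref{lem:basic}, using $\|e\|\|q_j\|\le\gamma\|e\|^2/2+\|q_j\|^2/(2\gamma)$ and $1+\gamma\le2\gamma$:
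\[
\E_kF(x^+)-F(x)\le-\frac\ua4\|G\|^2+\Theta\Big(\frac{17\|G\|^2}{32m}+\frac52\E_k\|e\|^2\Big)\le-\frac{3\ua}{32}\|G\|^2+\frac52\Theta\varepsilon_k .
\]
The last step uses \eqref{eq:var} and $(1+\rho)\Theta/m\le\ua/16$. This proves \eqref{eq:drift}.

Taking expectations and summing gives \eqref{eq:rate}. Let $\{\varepsilon_k\}$ be summable. Then $F(x^{(k)})-F_{inf}+C\sum_{i\ge k}(\varepsilon_i+\varepsilon_{i+1})$ is a nonnegative supermartingale, so $F(x^{(k)})$ converges almost surely. By \eqref{eq:rate} and \eqref{eq:var}, $\sum_k(\|G(x^{(k)})\|^2+\|e^{(k)}\|^2)<\infty$ almost surely. The remaining assertions follow from \eqref{eq:sub} and the continuity of $G$.
\end{proof}

\subsection{Optimality of the steplength bound}
Let $\sigma_1,\dots,\sigma_N$ consist of $\lfloor N/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $N$ is odd. Put $\xi=\frac1n\sum_{i\in S}\sigma_i$ for a uniform $S$ of size $n$. The law of $\xi$ is symmetric.

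\begin{lemma}\label{lem:ex}
For $0<\lambda\le1/40$ there are $K_0$ and $\rho_0$, depending only on $\lambda$ and $\beta$, with the following property. If
\begin{equation}\label{eq:fail}
\gamma\,\PP\big(\xi\ge(2+16\lambda)/\gamma\big)\ge K_0,
\end{equation}
there are bounded functions $f_i$ on $\R^2$ with $\gamma$--Lipschitz gradients such that $\|\nabla f_i-\nabla f\|^2\le\rho_0\|\nabla f\|^2$ everywhere, and a point $x^{(0)}$ with $\|\nabla f(x^{(0)})\|=1$, for which the following holds. With $\cR=0$, $\alpha_0=1$ and mini--batch size $n$, FB--LISA has $e^{(k)}=0$ for all $k$ and almost surely returns to $x^{(0)}$ infinitely often.
\end{lemma}
\begin{proof}
We build one cell and nest rescaled copies of it. Let $\tau\le\lambda^4$ be a power of $\beta$, to be chosen in Step 2. Constants in $O(\cdot)$ depend only on $\lambda$ and $\beta$. In coordinates $(t,s)$, define
\begin{gather*}
\pi(t,s)=(1-t,-s),\qquad \phi_0(t,s)=(-5\lambda^2-\lambda t,\lambda s),\qquad\phi_1=\pi\circ\phi_0,\\
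U=\{t\in(-\lambda^2,1+\lambda^2)\cup(2,3)\}\subset\Sigma=\{-4\lambda<t<3\}.
\end{gather*}
Then $\phi_0(\Sigma)\subset\{-4\lambda<t<-\lambda^2\}$ and $\phi_1(\Sigma)\subset\{1+\lambda^2<t<1+4\lambda\}$. For a finite binary word $w$, possibly empty, let $\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_{|w|}}$. The open sets $\phi_w(U)$ are pairwise disjoint.

\emph{Step 1: the cell.} Let $M=\lfloor\lambda^4/\tau\rfloor$. For $1\le i\le M$, set
\[
s_i=\lambda^4+i\tau,\quad v_i=22\lambda^4-2i\tau,\quad P_i=(0,s_i),\quad Q_i=(\tau,s_i),\quad T_i=(1,s_i),
\]
so that $s_i\le2\lambda^4$ and $v_i\ge20\lambda^4$. Let $X=(-5\lambda,s_1/\lambda)$. Then $\phi_0X=P_1$ and $\phi_1X=\pi P_1$. We introduce the arrows
\begin{equation}\label{eq:arrows}
\begin{gathered}
Q_i\to P_{i+1},\quad\pi Q_i\to\pi P_{i+1}\quad(i<M),\qquad Q_M\to\phi_0P_1,\quad\pi Q_M\to\phi_1P_1,\\
T_i\to\pi P_1,\qquad\pi T_i\to X\qquad(i\le M).
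\end{gathered}
\end{equation}
For $a\in\{1,\beta,\dots,\tau\}\cup\{0\}$, let $\omega(1)=\lambda$, $\omega(\tau)=-\tau$, and $\omega(a)=2a$ otherwise. Prescribe the value $v_i+\omega(a)$ at the nodes $(a,s_i)$ and $\pi(a,s_i)$. Prescribe the gradient $(-1,0)$ at $P_i$, $(1,0)$ at $\pi P_i$, $z-z'$ at the tail of each arrow $z\to z'$, and $0$ at the other nodes.

These data have a smooth interpolant $\tilde f$ with compact support in $U$, gradient $O(1)$ and Hessian $O(1/\tau)$. Indeed, $|v_i-v_{i'}|=2|s_i-s_{i'}|$ and $|\omega(a)-\omega(a')|\le4|a-a'|/(1-\beta)$. All values lie in $[0,3]$, and the two mirrored families of nodes are at least $2\lambda^4$ apart. By McShane's extension theorem, the values extend to an $O(1)$--Lipschitz function that vanishes outside $(-\lambda^2/2,1+\lambda^2/2)\times(-1,1)$. Mollify it at radius $r=(1-\beta)\tau/2$. The result has gradient $O(1)$ and Hessian $O(1/\tau)$. Its errors at the nodes are $O(\tau)$ in value and $O(1)$ in gradient. The nodes are $2r$--separated, so these errors can be removed by adding, at each node, an affine function times a cutoff of radius $r$. The bounds are preserved.

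Let $I=(\lambda,1-\lambda)$. Fix a smooth $g\ge0$, compactly supported in $(\lambda/2,1-\lambda/2)\cup(2,3)$, with $g(t)=t$ on $I\cup(2+I)$. Define
\[
\hat f(t,s)=\tilde f(t,s)+\frac{g(t)}\tau,\qquad
\hat h(t)=\int_0^t\big(\dist(u,\R\setminus I)-\dist(u-2,\R\setminus I)\big)\,du ,
\]
and regard $\hat h$ as a function on $\R^2$. Its derivative is $1$--Lipschitz and bounded by $1/2$. It vanishes for $t\le\lambda$ and $t\ge3-\lambda$, and equals $H=(1-2\lambda)^2/4$ on $[1-\lambda,2+\lambda]$.

\emph{Step 2: the problem.} The open ball $B(X,\lambda)$ is disjoint from $\Sigma$. Choose a smooth $f_*$ supported in it, with Hessian $O(1)$, $f_*(X)=v_1/\lambda^2$ and $\nabla f_*(X)=X-P_1$. Put
\[
f=f_*+\sum_w\lambda^{2|w|}\hat f\circ\phi_w^{-1},\qquad h=\sum_w\lambda^{2|w|}\hat h\circ\phi_w^{-1}.
\]
Terms with equal $|w|$ have disjoint supports, so both series converge uniformly together with their gradients, and $f,h$ are bounded. The gradient of the term $w$ vanishes outside $\phi_w(U)$. A sum of $\ell$--Lipschitz maps that vanish outside pairwise disjoint open sets is $\ell$--Lipschitz: split a segment at a point where it leaves one of the sets. Hence $\nabla h$ is $1$--Lipschitz and $\nabla f$ is $(C_0/\tau)$--Lipschitz, with $C_0=C_0(\lambda,\beta)$.

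Let $\tau$ be the smallest power of $\beta$ with $C_0/\tau\le\lambda\gamma$, so that $\tau<C_0/(\beta\lambda\gamma)$. Since \eqref{eq:fail} gives $\gamma\ge K_0$, a large $K_0$ makes $\tau$ as small as required. Define
\[
f_i=f-\sigma_iL'h,\qquad L'=(1-\lambda)\gamma .
\]
These functions have mean $f$ and $\gamma$--Lipschitz gradients, and $f_S=f-\xi L'h$. Wherever $\hat h'\ne0$ we have $\|\nabla\hat f\|\ge1/\tau-O(1)\ge1/(2\tau)$. Thus $\|\nabla f_i-\nabla f\|\le\gamma\tau\|\nabla f\|$ everywhere, and we can take $\rho_0=(C_0/(\beta\lambda))^2$.

For $j\in\{0,1\}$ and $z\in\Sigma\cup\{X\}$, the definitions give
\[
f(\phi_jz)=\lambda^2f(z),\qquad h(\phi_jz)=jH+\lambda^2h(z).
\]
The $\phi_j$ are similarities of ratio $\lambda$. Therefore, if an iteration from $z\in\Sigma$ has all its trial points in $\Sigma\cup\{X\}$, its image under $\phi_w$ is the iteration from $\phi_wz$ with the same mini--batch.

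\emph{Step 3: the transitions.} The gradient of $h$ vanishes at $P_i,Q_i,T_i$, at their mirror images, and at $X$. At these points all mini--batch gradients are the prescribed ones.

Consider an arrow $z\to z'$ in \eqref{eq:arrows}, or the arrow $X\to P_1$. The first trial point from $z$ is $z'$, and $h(z)=h(z')$. So every mini--batch accepts $z'$ provided that $f(z)-f(z')\ge\|z-z'\|^2/2$. This follows from $\lambda\le1/40$ and the bounds below, whose first two rows also cover the mirrored arrows.
\[
\begin{array}{lcc}
z\to z'&f(z)-f(z')\ \ge&\|z-z'\|\ \le\\ \hline
Q_i\to P_{i+1}&\tau&\sqrt2\,\tau\\
Q_M\to\phi_0P_1&19\lambda^4-22\lambda^6&6\lambda^2\\
T_i\to\pi P_1&\lambda-2\lambda^4&4\lambda^4\\
\pi T_i\to X&\lambda-22\lambda^2&6\lambda\\
X\to P_1&20\lambda^2(1-\lambda^2)&6\lambda
\end{array}
\]
From $P_i$, the trial point for the steplength $a$ is $(a,s_i)$, and \eqref{eq:test} reads
\[
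\omega(a)+g(a)/\tau-\xi L'\hat h(a)\le-a/2 .
\]
For $a=1$ this holds exactly when $\xi\ge\xi_*:=(1/2+\lambda)/(L'H)$. If $\xi<\xi_*$ and $\tau<a<1$, it fails, because $\xi L'\hat h(a)\le(1/2+\lambda)a/(2H)\le2a$. For $a=\tau$ it always holds. Hence $P_i$ moves to $T_i$ with probability $p=\PP(\xi\ge\xi_*)$, and to $Q_i$ otherwise. Since $\hat h(1-a)=H-\hat h(a)$, the same argument applies at $\pi P_i$ with $-\xi$ in place of $\xi$. Moreover,
\[
\xi_*=\frac{2(1+2\lambda)}{(1-\lambda)(1-2\lambda)^2\gamma}\le\frac{2(1+2\lambda)}{(1-5\lambda)\gamma}\le\frac{2+16\lambda}\gamma,\qquad
M\ge\frac{\lambda^4}{2\tau}\ge\frac{\beta\lambda^5\gamma}{2C_0}.
\]
So \eqref{eq:fail} gives $pM\ge2$ if $K_0$ is large.

\emph{Step 4: recurrence.} Start from $x^{(0)}=P_1$. By Steps 2 and 3, $\nabla h$ vanishes at every iterate, so $e^{(k)}=0$. Call the passage through $\phi_wP_1,\phi_wQ_1,\phi_wP_2,\dots$ a \emph{sweep} of type $(w,0)$. The passage through $\phi_w\pi P_1,\phi_w\pi Q_1,\dots$ is a sweep of type $(w,1)$. A sweep \emph{succeeds} if one of its $M$ tests accepts $a=1$. Successive sweeps fail independently, with probability $q=(1-p)^M\le\exp(-2)<1/3$.

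By \eqref{eq:arrows}, a failure in $(w,j)$ leads to $(wj,0)$. A success leads from $(w,0)$ to $(w,1)$, and from $(wj,1)$ back to $(w,j)$. From $(\emptyset,1)$, a success leads to $X$ and then to $P_1$. Count the consecutive successes still needed to reach $X$. This number starts at $2$, decreases by $1$ after a success, and increases by $2$ after a failure. It is a random walk with mean increment $3q-1<0$, so it almost surely reaches $0$. Thus the method returns to $P_1$ almost surely, and infinitely often by the strong Markov property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:main} gives $\Gamma\le\gamma^*$, and (b) gives $\Gamma\ge(2-o(1))\sqrt{m/\log m}$ as $m\to\infty$. Let $n\to\infty$ and $(N-n)/\log N\to\infty$. We claim that, for fixed $b\in(0,1)$,
\begin{equation}\label{eq:tail}
\PP\big(\xi\ge b\sqrt{\log m/m}\big)\ge m^{-b^2/2-o(1)} .
\end{equation}
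Suppose first that $N$ is even. Put $Y=n\xi/2$, $A=n/2$, $B=(N-n)/2$ and $s^2=AB/N$. Then $s^2\asymp\min\{A,B\}$. Also $\log m=o(\min\{A,B\})$, because $m\le2n$ if $n\le N/2$, and $m\le N^2$ always. The event in \eqref{eq:tail} is $\{Y\ge u_*\}$, where $u_*\sim bs\sqrt{\log m}=o(\min\{A,B\})$. On the support of $Y$, the hypergeometric law gives
\[
\frac{\PP(Y=u)}{\PP(Y=u+1)}=\Big(1+\frac{2u+1}{A-u}\Big)\Big(1+\frac{2u+1}{B-u}\Big)\le\exp\Big((1+o(1))\frac{2u+1}{2s^2}\Big),
\]
uniformly for $0\le u\le u_*+s$. In particular, $0$ or $1/2$ is a mode. The variance of $Y$ is at most $2s^2$, so by Chebyshev's inequality the mode has probability at least $1/(8s+2)$. Multiplying the ratios gives
\[
\PP(Y=u)\ge\frac{\exp\big(-(1+o(1))u^2/(2s^2)\big)}{8s+2}.
\]
Summing over the at least $\lfloor s\rfloor$ values in $[u_*,u_*+s]$ proves \eqref{eq:tail}. If $N$ is odd, condition on whether the zero entry is drawn. This replaces $(N,n)$ by $(N-1,n-1)$ or $(N-1,n)$, and changes $s$ by a factor $1+o(1)$.

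By \eqref{eq:tail}, the value $\gamma=b^{-1}(2+16\lambda)\sqrt{m/\log m}$ eventually satisfies \eqref{eq:fail}. Taking $b$ close to $1$ and $\lambda$ close to $0$ proves the asymptotic formula. Taking $\lambda=1/40$ and $b=4/5$ gives failure at $\gamma=3\sqrt{m/\log m}$, with a strong growth constant that depends only on $\beta$.

Finally, suppose that $\gamma^*/\Gamma\to\infty$ along a sequence of pairs with $n<N$, and take $\lambda=1/40$. By what we have proved, there is a subsequence on which either $n$ is constant, or $N\to\infty$ and $r:=N-n\le\mu\log N$ for some fixed $\mu\ge1$.

In the first case, $\PP(\xi\ge1/n)$ is positive for each $N>n$, and its limit as $N\to\infty$ is at least $2^{-n}$. So \eqref{eq:fail} holds for some $\gamma$ independent of $N$, while $\Gamma\ge2$.

In the second case, $-n\xi$ is the sum of the $r$ omitted entries. Draw them in order. Since $r^2/N\to0$, each sign pattern has probability at least $(1-o(1))2^{-r}$. Require the first $\lceil r/\mu\rceil$ signs to be negative and the others to have a nonpositive sum. This shows that $\PP(\xi\ge r/(\mu N))\ge N^{-\log2}/5$ for large $N$. Hence \eqref{eq:fail} eventually holds for $\gamma=3\mu N/r\le3\mu\Gamma$. Both cases contradict $\gamma^*/\Gamma\to\infty$.
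\end{proof}

\subsection{Convergence of the iterates}
\begin{proof}[Proof of Theorem~\ref{thm:whole}(i)]
Uphill steps may carry $F(x^{(k)})$ across its limit, so we use the odd function $\psi(y)=\int_0^y|t|^{-\theta}dt$ on the whole line. We rely on the classical $A_1$ property of power weights: the mean of $|t|^{-\theta}$ over a bounded interval is at most $2/(1-\theta)$ times its infimum there. To check it, take the interval to be $[a,b]$ with $|a|\le b$. If $a\ge0$, the mean is at most that over $[0,b]$. If $a<0$, it is at most $b^{-1}\int_{-b}^b|t|^{-\theta}dt$.

It follows that, for $y\in\R$, $A>0$ and $Z\ge0$,
\begin{equation}\label{eq:psi}
\psi(y-A+Z)\le\psi(y)+\frac{2Z/(1-\theta)-A}{\max\{|y|,|y-A|\}^\theta}.
\end{equation}
For $Z\le A$, bound the integrand from below on $[y-A,y]$. For $Z>A$, use the same lower bound for $\psi(y)-\psi(y-A)$, and apply the $A_1$ property to $[y-A,y-A+Z]\supset[y-A,y]$.

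Apply Lemma~\ref{lem:step} with $K=16/(1-\theta)$. There are $\binom Nn$ equally likely mini--batches, so on every realization $W_k\le C'(\varepsilon_k+\varepsilon_{k+1})$ and $\|e^{(k)}\|^2\le C'\varepsilon_k$, for a constant $C'$. Fix $v\in\R$ and define
\[
u_k=\big(\|G(x^{(k)})\|^2+\varepsilon_k\big)^{1/2},\qquad r_k=(C'+c)\sum_{i\ge k}(\varepsilon_i+\varepsilon_{i+1}),\qquad Y_k=F(x^{(k)})-v+r_k .
\]
Then $Y_{k+1}\le Y_k-cu_k^2+Z_k$ and $\E_kZ_k\le\frac25(1-\theta)cu_k^2$. By \eqref{eq:psi},
\[
\E_k\psi(Y_{k+1})\le\psi(Y_k)-\frac c5\,b_k,\qquad b_k=\frac{u_k^2}{(|Y_k|+cu_k^2)^\theta}.
\]
Since $\psi(Y_k)$ is bounded below, $\sum_kb_k<\infty$ almost surely for each fixed $v$.

If $z_l\to z$ and $\dist(0,\partial F(z_l))$ is bounded, then $F(z_l)\to F(z)$, by the subgradient inequality for $\cR$ and lower semicontinuity. So if \eqref{eq:loj} holds at $\bar x$, all stationary points near $\bar x$ have the value $F(\bar x)$. Countably many such neighborhoods cover the stationary points with exponent $\theta$, and $F$ takes only countably many values at these points. Almost surely, then, $\sum_kb_k<\infty$ for all these values $v$, $u_k\to0$, and the conclusions of Theorem~\ref{thm:main} hold. Fix such a realization, with a limit point $\bar x$ satisfying \eqref{eq:loj}. Take $v=F(\bar x)=\lim_kF(x^{(k)})$.

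We finish with the usual capture argument, as in \cite{AB}. By \eqref{eq:sub}, both $\|x^{(k+1)}-x^{(k)}\|$ and $\dist(0,\partial F(x^{(k+1)}))$ are $O(u_k)$. If $k$ is large and $\|x^{(k)}-\bar x\|<\delta$, then \eqref{eq:loj} and $2\theta\ge1$ give $u_k^2\le C''b_k(u_{k-1}+u_k+r_k^\theta)$. By Young's inequality, $3u_k\le u_{k-1}+r_k^\theta+4C''b_k$. As long as $x^{(k_1)},\dots,x^{(l)}$ stay in $B(\bar x,\delta)$, it follows that
\[
2\sum_{k=k_1}^lu_k\le u_{k_1-1}+\sum_{k\ge k_1}(r_k^\theta+4C''b_k).
\]
The right--hand side tends to zero as $k_1\to\infty$. If $k_1$ is large and $\|x^{(k_1)}-\bar x\|<\delta/2$, the iterates therefore never leave the ball. Hence $\sum_ku_k<\infty$, and the sequence has finite length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}(ii)]
Small steplengths are treated as in the deterministic analyses \cite{BN,Salzo}, and the last step is a Fej\'er argument of the kind used under interpolation in \cite{Vaswani}. The additional point is that \eqref{eq:reach} forces a common minimizer of the $F_S$ to exist.

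The $\nabla f_i$ are continuous by convexity. If the trial point $y$ with steplength $a$ is rejected at $x$, convexity gives
\begin{equation}\label{eq:rej}
\|y-x\|/a<2\|\nabla f_S(y)-\nabla f_S(x)\| .
\end{equation}
Consider a sequence of rejections with the same $S$, with $a\to0$ and $x\to\bar x$. Then $y\to\bar x$, because $\prox_{a\cR}$ is nonexpansive and $\prox_{a\cR}(\bar x)\to\bar x$ for $\bar x\in\overline{\dom\cR}$. By \eqref{eq:rej} and (F1), $\bar x$ is fixed by the forward--backward map of $F_S$ with steplength $\alpha_0$. We conclude that
\begin{equation}\label{eq:small}
\bar x\text{ minimizes }F_S .
\end{equation}
In particular, the line--search is finite, since at a minimizer of $F_S$ the first trial is accepted.

For an accepted step and any $z\in\dom\cR$, \eqref{eq:test} and strong convexity of the model give
\begin{equation}\label{eq:three}
\|x^+-z\|^2\le\|x-z\|^2+2a\big[f_S(x)+\langle\nabla f_S(x),z-x\rangle+\cR(z)-F_S(x^+)\big].
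\end{equation}
The choice $z=x$ shows that $F_S(x^+)\le F_S(x)-\|x^+-x\|^2/(2a)$.

Fix $S$ of size $n$, and let $\{z^{(k)}\}$ be a run that uses $S$ at every iteration $k\ge k_0$. Each $z^{(k)}$ is a possible value of $x^{(k)}$, so $V(z^{(k)})\to0$ by \eqref{eq:reach}. Suppose that $\|z^{(k)}\|\to\infty$, and let $x^*$ minimize $F$. For $x=z^{(k)}$ and $z=x^*$, the bracket in \eqref{eq:three} is at most
\[
\big(F_S(x)-F_S(x^+)\big)+\big(F(x^*)-F(x)+\|\nabla f(x)-\nabla f_S(x)\|\,\|x-x^*\|\big).
\]
The first term is nonnegative. The second is eventually negative, because $F$ has a bounded set of minimizers and so grows at least linearly. Thus the coercive function $\|\cdot-x^*\|^2+2\alpha_0F_S$ is eventually nonincreasing along $\{z^{(k)}\}$, a contradiction.

Hence $\{z^{(k)}\}$ has a limit point $z$. The nonincreasing sequence $F_S(z^{(k)})$ is then bounded below, so $z^{(k+1)}-z^{(k)}\to0$. Along some subsequence converging to $z$, the accepted steplengths either tend to zero or are constant. In both cases $z$ minimizes $F_S$: by \eqref{eq:small} in the first, and as a fixed point in the second. Since $V(z)=0$, all mini--batch gradients at $z$ equal $\nabla f(z)$. So $z$ minimizes $F$ and every $F_{S'}$ with $|S'|=n$.

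Now take any realization, with accepted steplengths $a^{(k)}$. For every such common minimizer $z$ and $k\ge k_0$, \eqref{eq:three} gives
\[
\|x^{(k+1)}-z\|^2\le\|x^{(k)}-z\|^2-2a^{(k)}\big(F_{\cN_k}(x^{(k+1)})-\min F_{\cN_k}\big).
\]
The iterates are therefore bounded, and the last term tends to zero. Choose a subsequence on which $\cN_k$ is a fixed set $S$, $x^{(k)}\to\bar x$, $x^{(k+1)}\to\bar y$, and $a^{(k)}$ either tends to zero or is constant. In the first case $\bar x$ minimizes $F_S$ by \eqref{eq:small}. In the second, $\bar y$ does so by lower semicontinuity. Since $V$ vanishes at all limit points, this minimizer is a common one. The distance to it is nonincreasing and tends to zero along a subsequence, so the whole sequence converges to it.
\end{proof}

\end{document}
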